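# Robust Offline Reinforcement Learning without Identifying the Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-rectangular linear robust regularized MDP ($d$-RRMDP) of Tang, Liu and Xu charges an adversary for changing each of $d$ latent factors of the transition kernel. The robust value therefore depends on the factors themselves, and existing offline guarantees require data that resolve them one by one. We show that for the KL regularizer this is unnecessary. It suffices to cover one vector per step: the mean feature of the optimal policy under its worst-case kernel, exponentially tilted by the robust weights. We give an actor-critic algorithm, R2PAC, that attains such a bound through second-order cone programs and certifies the value of its output. Under an overlap condition, we prove a lower bound for all valid certificates on each instance and at each sample size. R2PAC matches it up to a factor that does not depend on coverage. When optimal actions are unique, coverage of the tilted vector is also necessary for certification. Finally, KL is the only nonzero $f$-divergence for which one vector suffices. For every other one, and for $f$-divergence balls, there is an instance on which certification requires data spanning all of $\mathbb R^d$.

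## 1 Introduction

Robust offline reinforcement learning (RL) uses data from a nominal environment to find a policy that tolerates changes in the dynamics. For large state spaces, Tang et al. (2025) proposed the $d$-RRMDP. Its nominal kernel is a mixture $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$, and an adversary who replaces the factors by $\mu_{h,i}$ pays $\lambda\sum_i\phi_i(s,a)D_f(\mu_{h,i}\|\mu^0_{h,i})$. The suboptimality of their algorithm, R2PVI, is bounded by a multiple of
$$\Phi=\sup_{P\in\mathcal U^\lambda(P^0)}\sum_{h}\mathbb E^{\pi^\star,P}\Big[\sum_i\phi_i(s_h,a_h)\,\|e_i\|_{\Lambda_h^{-1}}\Big],\tag{1}$$
where $\Lambda_h$ is the regularized Gram matrix of the data and $\mathcal U^\lambda(P^0)$ is a set of admissible kernels. They also construct a family of instances on which $\Phi$ is unavoidable.

For $\Phi$ to be small, the data must determine every relevant factor separately. In non-robust linear MDPs, by contrast, it suffices to cover the single vector $\mathbb E^{\pi^\star}[\phi(s_h,a_h)]$ at each step (Zanette et al., 2021).

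There is a reason to expect robustness to demand more. Let $H=d=2$ and $\phi(s_1)=(\frac12,\frac12)$, and let the only reward be $0$ or $1$ according to which of two states comes next. If both factors are uniform on these states, the KL-regularized value is $-\lambda\log\frac{1+e^{-1/\lambda}}2$. If the factors are the two point masses, the value is $\frac12$. Trajectories have the same law in both cases, so even infinite on-policy data do not determine the robust value. This leads to our question:

> *Must the offline data identify the latent factors before a robust policy can be learned and its value guaranteed?*

The answer depends on the divergence. Our contributions are as follows.

- **One vector per step suffices for KL.** We develop Robust Regularized Pessimistic Actor-Critic (R2PAC). Its bound replaces $\Phi$ by $\sum_h\|\psi_h^\star\|_{\Lambda_h^{-1}}$, where $\psi^\star_h$ is a tilted mean feature (Corollary 5.3). There is no supremum over kernels and no second-order statistical term. The saving in samples can be exponential in $d$ (Section 6).
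- **This is the right requirement.** We prove an instance-wise lower bound for every procedure that certifies its output (Theorem 5.5). It yields a necessary and sufficient coverage condition (Corollary 5.6).
- **KL is the only such divergence.** For every other $f$-divergence regularizer, and for $f$-divergence balls including the KL ball, there is an instance on which covering a proper subspace never suffices (Theorem 5.7).

**Notations.** We write $\Delta_d$ for the probability simplex, $e_i$ for its vertices, $\mathbf 1$ for the all-ones vector, and $\|v\|_A=\sqrt{v^\top Av}$. Inequalities, products, quotients and scalar functions of vectors are coordinatewise. For a measure, or a vector of measures, $\mu(g)=\int g\,d\mu$.

## 2 Related Work

**Linear robust MDPs.** Ma et al. (2022) introduced the $d$-rectangular distributionally robust MDP ($d$-DRMDP), in which each factor ranges over a divergence ball. Offline guarantees were developed by Blanchet et al. (2023), Wang et al. (2024) and Liu and Xu (2024). These works and Tang et al. (2025) all measure coverage coordinate by coordinate. Gu et al. (2025) use the same quantity as an online exploration bonus. We know of no earlier guarantee for these models under coverage of one vector per step.

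**Unstructured regularization.** Yang et al. (2023) and Zhang et al. (2024b) penalize the kernel separately at each state-action pair. With KL this gives entropic risk, whose Bellman equation is linear after exponentiation (Fei et al., 2021; Zhang et al., 2024a). That objective does not depend on a factorization. The structured Bellman equation stays nonlinear after exponentiation.

**Techniques.** Pairing a softmax actor with a second-order cone critic is due to Zanette et al. (2021). Exponential changes of variables have been used to convexify planning in stochastic games (Boros et al., 2017) and robust MDPs (Grand-Clément and Petrik, 2025). We apply this kind of concavity to the statistical error. Our lower bounds follow the two-point approach to confidence bounds of Donoho (1988) and Cai and Low (2004).

## 3 Problem Formulation

**The $d$-RRMDP.** The state space $\mathcal S$ is arbitrary, the action space $\mathcal A$ is finite, the horizon is $H\ge2$, and the initial state is $s_1$.

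**Assumption 3.1.** The features $\phi(s,a)\in\Delta_d$ and rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known. The nominal kernel is $P_h^0=\langle\phi,\mu_h^0\rangle$ for unknown probability measures $\mu^0_{h,i}$.

An *instance* is a choice of $\mu^0$. Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. Set
$$\mathcal R(\mu;V)=\inf_\nu\{\nu(V)+\lambda D_f(\nu\|\mu)\}.$$
By Tang et al. (2025, Propositions 3.2, 3.3 and 4.1), the robust values of a Markov policy satisfy $V^\pi_{H+1}=0$ and
$$w^\pi_{h,i}=\mathcal R(\mu^0_{h,i};V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\langle\phi(s,a),\theta_h+w_h^\pi\rangle.\tag{2}$$
The optimal values satisfy (2) with a maximum over $a$, and a greedy deterministic policy $\pi^\star$ is optimal. We abbreviate $V^\pi=V_1^\pi(s_1)$ and $V^\star=V_1^\star(s_1)$.

The $d$-DRMDP obeys the same recursion with $\mathcal R(\mu;V)=\inf\{\nu(V):D_f(\nu\|\mu)\le\rho\}$. Outside Section 5.3 and Appendix C we use the KL regularizer, for which $\mathcal R(\mu;V)=-\lambda\log\mu(e^{-V/\lambda})$.

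**Offline dataset.** For each $h<H$ we observe $K$ transitions $(s_h^\tau,a_h^\tau,\tilde s_h^\tau)$, generated sequentially. Each state-action pair is chosen by an arbitrary randomized rule from the earlier observations, and then $\tilde s_h^\tau\sim P^0_h(\cdot|s_h^\tau,a_h^\tau)$. This includes i.i.d. trajectories and fixed designs. We write
$$\phi_h^\tau=\phi(s_h^\tau,a_h^\tau),\qquad\Lambda_h=I+\sum_\tau\phi_h^\tau\phi_h^{\tau\top},\qquad\bar\Lambda_h=\mathbb E\Lambda_h.$$

**Learning goal.** A procedure returns a policy $\hat\pi$ and a certificate $\hat v$. It is *$\delta$-valid* if, on every instance, $\hat v\le V^{\hat\pi}$ with probability at least $1-\delta$. On that event, the *certified gap* $V^\star-\hat v$ bounds $\mathrm{SubOpt}(\hat\pi)=V^\star-V^{\hat\pi}$. R2PVI is such a procedure, with its pessimistic value estimate as the certificate.

## 4 Robust Regularized Pessimistic Actor-Critic (R2PAC)

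### 4.1 Concavity in Exponential Coordinates

Let $B=e^{H/\lambda}$ and $\mathcal B=[e^{-(H-1)/\lambda},1]^d$. Put $X_h^\pi=e^{-V_h^\pi/\lambda}$ and $x_h^\pi=e^{-w_h^\pi/\lambda}\in\mathcal B$. For $x\in\mathbb R^d_+$ define
$$G_h(s,a;x)=e^{-r_h(s,a)/\lambda}\prod_ix_i^{\phi_i(s,a)},\qquad F_h(s;x)=\min_aG_h(s,a;x).$$
Then $x_H^\pi=\mathbf 1$, and (2) becomes
$$x_h^\pi=\mu_h^0(X^\pi_{h+1}),\qquad X_h^\pi(s)=\prod_aG_h(s,a;x_h^\pi)^{\pi_h(a|s)},\qquad X_h^\star=F_h(\cdot\,;x_h^\star).\tag{3}$$

Since $\phi\in\Delta_d$, both $G_h$ and $F_h$ are nondecreasing, positively homogeneous and concave in $x$. On $\mathcal B$ they take values in $[1/B,1]$. For $y>0$, the AM–GM inequality gives
$$G_h(s,a;x)\le\langle\nabla G_h(s,a;y),x\rangle,\qquad\nabla G_h(s,a;y)=G_h(s,a;y)\,\frac{\phi(s,a)}y.\tag{4}$$
Thus the unknown factors enter (3) linearly, and linearizing the rest can only underestimate the value.

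The worst-case kernel $P^\pi$ of a policy $\pi$ has factors $X^\pi_{h+1}\mu^0_{h,i}/x^\pi_{h,i}$. We define the **tilted mean feature**
$$\psi_h^\pi=\mathbb E^{\pi,P^\pi}[\phi(s_h,a_h)]\big/x_h^\pi=\Big(e^{w^\pi_{h,i}/\lambda}\,\mathbb E^{\pi,P^\pi}[\phi_i(s_h,a_h)]\Big)_{i\le d},$$
and write $\psi_h^\star$ when $\pi=\pi^\star$.

### 4.2 The Algorithm

Ridge regression estimates $\mu^0_h$ by signed measures, so substituting it into (3) destroys concavity. We therefore let the actor choose the linearization point $y$ in (4) along with the policy. Define
$$\pi_h^y(a|s)\propto e^{-\eta G_h(s,a;y)},\qquad\zeta_h(s;y)=\sum_a\pi_h^y(a|s)\nabla G_h(s,a;y),$$
and the centered ridge estimator
$$\hat\mu_h(g)=\mathbf 1+\Lambda_h^{-1}\sum_\tau\phi_h^\tau\big(g(\tilde s_h^\tau)-1\big).$$

**Algorithm 1 (R2PAC).** The inputs are the dataset and parameters $T,\eta,\beta$. Initialize $y_h^1=\mathbf 1$ for all $h\le H$. For $t=1,\dots,T$:

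1. Let $\pi^t$ be the policy that uses $\pi_h^{y}$ with $y=y_h^t$ at step $h$.
2. *Critic.* Maximize $\langle\zeta_1(s_1;y_1^t),x_1\rangle$ over $(x,\xi)$, subject to $x_H=\mathbf 1$ and, for $h<H$,
$$x_h\in\mathcal B,\qquad x_h\le\hat\mu_h\big(\langle\zeta_{h+1}(\cdot\,;y^t_{h+1}),x_{h+1}\rangle\big)+\xi_h,\qquad\|\xi_h\|_{\Lambda_h}\le\beta.$$
Call the maximizer $x^t$ and the maximum $Z^t$. If the program is infeasible, return $\pi^t$ and $\hat v=0$.
3. *Actor.* Set $y_h^{t+1}=y_h^t+x_h^t$ for all $h$.

Return $\hat\pi=\pi^{\hat t}$ and $\hat v=-\lambda\log Z^{\hat t}$, where $\hat t$ minimizes $Z^t$.

Each critic step is a second-order cone program in $O(dH)$ variables.

## 5 Suboptimality Analysis

Our upper and lower bounds are expressed through one function. For matrices $A=(A_h)_{h<H}$ with $A_h\succeq I$ and a radius $\kappa\ge0$, consider the constraints
$$x_H=\mathbf 1,\qquad0\le x_h\le\mu_h^0\big(F_{h+1}(\cdot\,;x_{h+1})\big)+\xi_h,\qquad\|\xi_h\|_{A_h}\le\kappa\quad(h<H).\tag{5}$$
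The *uncertainty function* is the largest loss of optimal value that such perturbations can cause:
$$U_A(\kappa)=\max_{(x,\xi)\text{ satisfying }(5)}\ \lambda\log\frac{F_1(s_1;x_1)}{X_1^\star(s_1)}.$$

### 5.1 Instance-Dependent Upper Bound

**Theorem 5.1.** Let $\iota=\log(6BHKT/\delta)$, $\beta=5(B-1)\sqrt{d\iota}$ and $\eta=1/(B\sqrt T)$. With probability at least $1-\delta$, R2PAC satisfies $\hat v\le V^{\hat\pi}$ and
$$V^\star-\hat v\le U_\Lambda(2\beta)+\varepsilon_T,\qquad\varepsilon_T=\frac{\lambda HB^3(3+\log|\mathcal A|)}{\sqrt T}.$$

The optimization error $\varepsilon_T$ can be made arbitrarily small at a logarithmic cost in $\beta$.

**Proposition 5.2.** The function $U_A$ is concave and nondecreasing, with $U_A(0)=0$. For every deterministic Markov policy $\pi$,
$$U_A(\kappa)\le V^\star-V^\pi+\lambda\kappa\sum_{h<H}\|\psi_h^\pi\|_{A_h^{-1}},\tag{6}$$
$$U_A(\kappa)\le V^\star-W^\pi+\lambda\kappa B\sum_{h<H}\mathbb E^{\pi,P^0}\|\phi(s_h,a_h)\|_{A_h^{-1}}.\tag{7}$$
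Here $W^\pi=-\lambda\log\mathbb E^{\pi,P^0}e^{-\sum_hr_h/\lambda}$ is the value of $\pi$ under the unstructured KL regularizer.

**Corollary 5.3.** In the setting of Theorem 5.1, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le V^\star-\hat v\le2\lambda\beta\sum_{h<H}\|\psi_h^\star\|_{\Lambda_h^{-1}}+\varepsilon_T.$$

| Algorithm | Setting | Coverage term |
|---|---|---|
| PACLE (Zanette et al., 2021) | non-robust | $\sum_h\Vert\mathbb E^{\pi^\star}\phi(s_h,a_h)\Vert_{\Lambda_h^{-1}}$ |
| DRPVI (Liu and Xu, 2024) | $d$-DRMDP, TV | $\Phi$, with the supremum over the uncertainty set |
| R2PVI (Tang et al., 2025) | $d$-RRMDP, TV, KL, $\chi^2$ | $\Phi$ |
| R2PAC | $d$-RRMDP, KL | $\sum_h\Vert\psi^\star_h\Vert_{\Lambda_h^{-1}}$ |

**Comparison with R2PVI.** The set $\mathcal U^\lambda(P^0)$ allows factors within divergence $\max_sV^\star_{h+1}(s)/\lambda$ of the nominal ones, so it contains $P^{\pi^\star}$. The triangle inequality then gives $\sum_h\|\psi_h^\star\|_{\Lambda_h^{-1}}\le B\Phi$. Hence our statistical term is at most $\tilde O((B-1)/\sqrt d)$ times the KL bound of Tang et al. (2025, Theorem 5.1).

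For $\lambda\ge H$ this is a gain of at least $\sqrt d$, up to logarithms, on every dataset. For small $\lambda$ the extra factor $B$ can matter. In that case one may run both algorithms and keep the larger certificate.

If $\psi^\star_h$ is not covered, (7) still applies. Under ordinary coverage, R2PAC certifies at least the unstructured robust value, up to statistical error.

### 5.2 Information-Theoretic Lower Bound

Rewards are known, so an instance-wise lower bound requires some noise in the transitions.

**Assumption 5.4 (Overlap).** There is $\sigma>0$ such that for each $h<H$ some signed measure $m_h$ satisfies $m_h(\mathcal S)=0$, $|m_h|\le\mu^0_{h,i}$ for all $i$, and $m_h(X^\star_{h+1})\ge\sigma$.

For example, suppose that at each step all factors put mass at least $p$ on each of two states whose optimal values differ by at least $c$. Then $\sigma=pc/(\lambda B)$ works.

**Theorem 5.5.** Fix any instance satisfying Assumption 5.4, any data-collection rule and any $K$. Let $\kappa_0=\sigma/(4HB)$. On this instance, every $\delta$-valid procedure satisfies
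$$V^\star-\hat v\ge U_{\bar\Lambda}(\kappa_0)$$
with probability at least $3/4-\delta$.

**Corollary 5.6.** Let Assumption 5.4 hold, and let $L=2+2\log(dH/\delta)$.

(a) For a fixed design or i.i.d. trajectories, with probability at least $1-2\delta$, R2PAC satisfies
$$V^\star-\hat v\le\frac{8HB\beta\sqrt L}{\sigma}\,U_{\bar\Lambda}(\kappa_0)+\varepsilon_T.$$

(b) Suppose the trajectories are i.i.d., with $\Sigma_h=\mathbb E[\phi_h^\tau\phi_h^{\tau\top}]$, and the optimal action is unique at every $(h,s)$. If $\psi_h^\star\in\operatorname{range}(\Sigma_h)$ for all $h<H$, then
$$\lim_{K\to\infty}\sqrt K\,U_{\bar\Lambda}(\kappa_0)=\lambda\kappa_0\sum_{h<H}\|\psi_h^\star\|_{\Sigma_h^\dagger}.$$
Otherwise, $\inf_KU_{\bar\Lambda}(\kappa_0)>0$.

In the setting of (b), **a valid procedure with vanishing certified gap exists if and only if each $\psi_h^\star$ lies in the range of $\Sigma_h$**. When it does, R2PAC attains the rate $\tilde O(K^{-1/2})$.

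This can happen even when $V^\star$ is unidentifiable. In the first instance of Section 1, $\psi_1^\star\propto(1,1)$ is covered, so the true value can be certified. No dataset of trajectories can exclude the larger value $\frac12$.

### 5.3 Other Divergences

**Theorem 5.7.** Let $d\ge3$, and consider either of the following models.

(a) The $d$-RRMDP, where $f$ is not of the form $ct\log t+b(t-1)$ and $\lambda\le\lambda_0$ for a constant $\lambda_0(f)>0$.

(b) The $d$-DRMDP, where $0<\rho<D_f(\mathrm{Ber}(0)\|\mathrm{Ber}(p))$ for some $p\in(0,1)$.

There is an instance with $H=3$, $\mathcal S=\Delta_d$ and $\phi(s,a)=s$, and there are constants $c_n>0$ for $n\ge1$, with the following property. For every $K$ and every data-collection rule such that $\bar\Lambda_2$ has an eigenvalue at most $n$, every $\delta$-valid procedure has $V^\star-\hat v\ge c_n$ with probability at least $3/4-\delta$.

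The functions excluded in (a) give the multiples of KL, including the zero penalty. Part (a) applies to TV for $\lambda\le1$ and to $\chi^2$ for every $\lambda$. Part (b) applies to TV for $\rho<1$ and to KL and $\chi^2$ for every $\rho$.

If the features observed at step 2 lie in any proper subspace, the gap stays above $c_1$ for all $K$. Under the KL regularizer, on every instance with this state space, sampling only the state $\psi_h^\star/\|\psi_h^\star\|_1$ at step $h$ gives $\|\psi_h^\star\|_{\Lambda_h^{-1}}\le B/\sqrt K$. In particular, the KL penalty and the KL ball have different coverage requirements.

The reason is that an unseen perturbation of the factors has two effects beyond first order. It raises the value through the convexity of $\mathcal R$ in $\mu$, and it lowers the value at earlier steps through the concavity of $\mathcal R$ in $V$. For KL the first effect always compensates for the second. For other regularizers the first can be made to vanish.

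**Remark 5.8.** Both lower bounds also constrain learners that issue no certificate. Their proofs give two instances whose optimal values differ by at least the stated gap and whose data laws are within total variation $1/4$. Offer the agent a sure payoff midway between these values. On one of the two instances, any learner loses half the gap with probability at least $3/8$.

## 6 An Example

We now consider smooth, overlapping features. Let $d\ge5$ be odd, index the factors by $\mathbb Z_d$, and let $\omega=e^{2\pi\sqrt{-1}/d}$. Expand vectors as $u_i=\sum_{|k|<d/2}\hat u_k\omega^{ik}$, and put $\|u\|_*=\sum_k3^{|k|}|\hat u_k|$.

Let $\varphi$ be the discrete Poisson kernel with $\hat\varphi_k=3^{-|k|}/d$. It lies in $\Delta_d$ because $2\sum_{k\ge1}3^{-k}=1$.

**Proposition 6.1.** Suppose every $\phi(s,a)$ is a cyclic shift of $\varphi$, and each shift occurs $K/d$ times at each step. Suppose also that $\mu^0_{h,i}=(1+b_{h,i})\bar\mu_h$, where $\bar\mu_h$ is a probability measure and $\|b_h(s')\|_*\le3/4$ for all $s'$. Then
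$$\|\psi_h^\star\|_{\Lambda_h^{-1}}\le4B\sqrt{d/K},$$
whereas $\|e_i\|_{\Lambda_h^{-1}}\ge1/3$ for all $i$ as long as $K\le3^{d/2}$.

For $\lambda\ge H$, R2PAC therefore has certified gap $\tilde O(dH^2/\sqrt K)$, while $\Phi\ge(H-1)/3$ until $K$ is exponential in $d$. R2PAC is not told that the factors vary smoothly, and its certificate remains valid when they do not.

## 7 Conclusion

Under the structured KL regularizer, a robust policy can be learned and certified without identifying the latent factors. The data need to cover one tilted mean feature per step, and no other nonzero $f$-divergence has this property. Our analysis uses known rewards, and the iteration count is polynomial in $e^{H/\lambda}$. We have not optimized the factor in Corollary 5.6(a).

## A Proof of the Upper Bounds

### A.1 Proof of Theorem 5.1

Since $\mathcal B$ is convex and contains $\mathbf 1$, we have $y_h^t\in t\mathcal B$. Every regression target at step $h$ therefore belongs to
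$$\mathcal G_h=\{\langle\zeta_{h+1}(\cdot\,;ty),x\rangle:\ x,y\in\mathcal B,\ t=1,\dots,T\}.$$

**Lemma A.1.** With probability at least $1-\delta$, $\|\hat\mu_h(g)-\mu_h^0(g)\|_{\Lambda_h}\le\beta$ for all $h<H$ and $g\in\mathcal G_h$.

*Proof.* Each $g\in\mathcal G_h$ has the form
$$g(s)=\sum_a\pi^{ty}_{h+1}(a|s)\,G_{h+1}(s,a;y)\,\langle\phi(s,a),x/y\rangle.$$
This expression is at most $B$, and by (4) it is at least $1/B$. Hence $|g-1|\le R:=B-1$.

Suppose the logarithms of all coordinates of $x,y\in\mathcal B$ change by at most $\epsilon$. The softmax exponent $\eta tG_{h+1}(s,a;y)$ then changes by at most $\sqrt T\epsilon$. So the logarithms of the three factors above change by at most $2\sqrt T\epsilon$, $\epsilon$ and $2\epsilon$, and $g$ changes by at most $5B\sqrt T\epsilon$.

Use a logarithmic grid with $N=\lceil5BK\sqrt T\rceil$ points per coordinate, so that $\epsilon\le(\log B)/N$. Since $\log B\le R$, this gives an $R/K$-net of $\mathcal G_h$ in the supremum norm, of size at most $TN^{2d}$.

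Let $S(g)=\sum_\tau\phi_h^\tau\big(g(\tilde s_h^\tau)-\langle\phi_h^\tau,\mu_h^0(g)\rangle\big)$. The noise terms are conditionally centered and $R$-sub-Gaussian. Lemma E.1 and a union bound give, with probability at least $1-\delta$, on all the nets,
$$\|S(g)\|^2_{\Lambda_h^{-1}}\le R^2\big(d\log(1+K)+2\log(HTN^{2d}/\delta)\big)\le7R^2d\iota.$$
Passing from the net to $\mathcal G_h$ adds at most $2R$ to the norm. Finally, $\langle\phi,\mathbf 1\rangle=1$ implies
$$\hat\mu_h(g)-\mu_h^0(g)=\Lambda_h^{-1}\big[S(g)-(\mu_h^0(g)-\mathbf 1)\big].$$
The $\Lambda_h$-norm of this vector is at most $R(\sqrt{7d\iota}+2+\sqrt d)\le\beta$. ∎

**Lemma A.2.** Let $x^1,\dots,x^T\in\mathcal B$ have mean $\bar x$, and let $y^t=\mathbf 1+\sum_{k<t}x^k$. Put $\gamma=B^3(3+\log|\mathcal A|)/\sqrt T$. Then, for all $(h,s)$,
$$\frac1T\sum_t\langle\zeta_h(s;y^t),x^t\rangle\le(1+\gamma)F_h(s;\bar x).$$

*Proof.* Drop $h$ and $s$ from the notation. Let
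$$\ell_t(a)=\langle\nabla G(a;y^t),x^t\rangle,\qquad\tilde\ell_t(a)=G(a;y^{t+1})-G(a;y^t).$$
Monotonicity and concavity give $0\le\tilde\ell_t\le\ell_t$, and $\ell_t\le B$ as in Lemma A.1.

Put $z=x^t/y^t$, so that $0\le z_i\le B/t$. Then
$$\prod_i(1+z_i)^{\phi_i}\ge1+\sum_i\phi_i\log(1+z_i)\ge1+\Big(1-\frac B{2t}\Big)\langle\phi,z\rangle.$$
Multiplying by $G(a;y^t)$ yields $\ell_t\le\tilde\ell_t+B^2/(2t)$.

Let $M_t=\sum_ae^{-\eta G(a;y^t)}$, and let $\mathbb E_t$ denote the average over $a\sim\pi^{y^t}$. Hoeffding's lemma gives
$$\log(M_{t+1}/M_t)\le-\eta\,\mathbb E_t\tilde\ell_t+\eta^2B^2/8.$$
Sum over $t$, and use $M_1\le|\mathcal A|$ and $M_{T+1}\ge e^{-\eta F(y^{T+1})}$:
$$\sum_t\mathbb E_t\ell_t\le F(y^{T+1})+B\sqrt T\big(\log|\mathcal A|+\tfrac18\big)+B^2\sqrt T.$$
Since $y^{T+1}\le(T+B)\bar x$, we have $F(y^{T+1})\le TF(\bar x)+B$. Divide by $T$ and use $F(\bar x)\ge1/B$. ∎

*Proof of Theorem 5.1.* We work on the event of Lemma A.1.

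**Validity.** By (3), AM–GM over actions, and (4),
$$X_h^{\pi^t}(s)\le\langle\zeta_h(s;y_h^t),x_h^{\pi^t}\rangle\quad\text{for all }h,s.$$
Integrate this inequality at step $h+1$ against $\mu_h^0$ and apply Lemma A.1. This shows that $x^{\pi^t}$ is feasible for the critic. Hence $Z^t\ge X_1^{\pi^t}(s_1)$ for every $t$, and $\hat v\le V^{\hat\pi}$.

**Certified gap.** The critic's constraints and Lemma A.1 give
$$x_h^t\le\mu_h^0\big(\langle\zeta_{h+1}(\cdot\,;y^t_{h+1}),x^t_{h+1}\rangle\big)+\tilde\xi_h^t,\qquad\|\tilde\xi_h^t\|_{\Lambda_h}\le2\beta.$$
The measures $\mu^0_{h,i}$ are nonnegative, so we may average over $t$ and apply Lemma A.2 under the integral:
$$\bar x_h\le(1+\gamma)\,\mu_h^0\big(F_{h+1}(\cdot\,;\bar x_{h+1})\big)+\bar\xi_h,\qquad\|\bar\xi_h\|_{\Lambda_h}\le2\beta.$$
By homogeneity, $x_h'=(1+\gamma)^{h-H}\bar x_h$ satisfies (5) with $A=\Lambda$ and $\kappa=2\beta$. Lemma A.2 at step 1 gives
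$$Z^{\hat t}\le\frac1T\sum_tZ^t\le(1+\gamma)^HF_1(s_1;x_1').$$
Taking logarithms, $V^\star-\hat v\le U_\Lambda(2\beta)+\lambda H\gamma$. ∎

### A.2 Proof of Proposition 5.2 and Corollary 5.3

The set of $(x,\xi,\kappa)$ satisfying (5) is convex, and $F_1$ is concave. So the maximum of $F_1$ is concave and nondecreasing in $\kappa$, and so is its logarithm. At $\kappa=0$, backward induction gives $x\le x^\star$, and $x^\star$ is feasible. Thus $U_A(0)=0$.

Fix $\pi$ and positive vectors $y_h$. Define the nonnegative vectors
$$\zeta_h(s)=\nabla G_h(s,\pi_h(s);y_h),\qquad q_1=\zeta_1(s_1),\qquad q_{h+1}=\sum_iq_{h,i}\int\zeta_{h+1}\,d\mu^0_{h,i}.$$
For any solution of (5), inequality (4) gives $F_1(s_1;x_1)\le\langle q_1,x_1\rangle$ and
$$\langle q_h,x_h\rangle\le\langle q_{h+1},x_{h+1}\rangle+\langle q_h,\xi_h\rangle.$$
Telescoping and applying Cauchy–Schwarz,
$$F_1(s_1;x_1)\le\langle q_H,\mathbf 1\rangle+\kappa\sum_{h<H}\|q_h\|_{A_h^{-1}}.\tag{8}$$

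First take $y_h=x_h^\pi$. Then $\zeta_h(s)=X_h^\pi(s)\phi(s,\pi_h(s))/x_h^\pi$. Induction with the definition of $P^\pi$ gives $q_h=X_1^\pi(s_1)\psi_h^\pi$. Since $\langle\psi_H^\pi,\mathbf 1\rangle=1$, (8) and $\log(1+u)\le u$ prove (6).

Next take $y_h=\mathbf 1$. Then
$$q_h=\mathbb E^{\pi,P^0}\big[e^{-(r_1+\dots+r_h)/\lambda}\phi(s_h,a_h)\big],\qquad\langle q_H,\mathbf 1\rangle=e^{-W^\pi/\lambda}\ge1/B,$$
and (8) proves (7).

Corollary 5.3 is Theorem 5.1 combined with (6) for $\pi=\pi^\star$. ∎

## B Proof of the Information-Theoretic Lower Bound

The following lemma holds for all the robust objectives in this paper.

**Lemma B.1.** Let $m_h$ be signed measures with $m_h(\mathcal S)=0$ and $|m_h|\le\mu^0_{h,i}$ for all $i$. Let $\sum_{h<H}\|v_h\|^2_{\bar\Lambda_h}\le1/16$. Then $\mu'_{h,i}=\mu^0_{h,i}+v_{h,i}m_h$ is an instance, and the two data laws are within total variation $1/4$. Consequently, under $\mu^0$, a $\delta$-valid certificate is at most the optimal value of $\mu'$ with probability at least $3/4-\delta$.

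*Proof.* Since $\bar\Lambda_h\succeq I$, we have $|v_{h,i}|\le1/4$, so each $\mu'_{h,i}$ is a probability measure. At every state-action pair, $|m_h|\le P_h^0$ and $P_h'=P_h^0+\langle\phi,v_h\rangle m_h\ge P_h^0/2$. Hence
$$D_{\rm KL}(P_h^0\|P_h')\le D_{\chi^2}(P_h^0\|P_h')\le2\langle\phi,v_h\rangle^2.$$
By the chain rule, the KL divergence between the data laws is at most $2\sum_h\|v_h\|^2_{\bar\Lambda_h}\le1/8$. Pinsker's inequality gives the total variation bound. Validity under $\mu'$ gives the last claim. ∎

### B.1 Proof of Theorem 5.5

Since $m_h$ has mass zero and $|m_h|(\mathcal S)\le1$, we have $\sigma\le1-1/B$. Let $(x,\xi)$ attain $U_{\bar\Lambda}(\kappa_0)$. Define backwards
$$x_H'=\mathbf 1,\qquad X'_{h+1}=F_{h+1}(\cdot\,;x'_{h+1}),\qquad x_h'=\mu_h^0(X'_{h+1})+\xi_h.$$
Monotonicity gives $x'\ge x$.

We also have $|\xi_h|\le\kappa_0\mathbf 1\le\kappa_0Bx_h^\star$. Induction using monotonicity and homogeneity then gives
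$$|x_h'-x_h^\star|\le(H-h)\kappa_0B\,x_h^\star\le\frac\sigma4x_h^\star.$$
Hence $\|X'_{h+1}-X^\star_{h+1}\|_\infty\le\sigma/4$, and so $m_h(X'_{h+1})\ge\sigma/2$.

Put $v_h=\xi_h/m_h(X'_{h+1})$. Then $\|v_h\|_{\bar\Lambda_h}\le1/(2H)$, and
$$\sum_{h<H}\|v_h\|_{\bar\Lambda_h}^2\le\frac{H-1}{4H^2}\le\frac1{16}.$$
The instance $\mu'$ of Lemma B.1 satisfies $\mu_h'(X'_{h+1})=x_h'$. So $x'$ solves its optimality equations, and its optimal value is
$$-\lambda\log F_1(s_1;x_1')\le V^\star-U_{\bar\Lambda}(\kappa_0).$$
Lemma B.1 completes the proof. ∎

### B.2 Proof of Corollary 5.6

**(a)** We first show that $\bar\Lambda_h\preceq L\Lambda_h$ for all $h$, with probability at least $1-\delta$. This is trivial for a fixed design.

For i.i.d. trajectories, let $Y_\tau=\phi_h^\tau\phi_h^{\tau\top}\preceq I$. Then $e^{-Y_\tau}\preceq I-Y_\tau/2$, so $\log\mathbb Ee^{-Y_\tau}\preceq-\mathbb EY_\tau/2$. Applying Lemma E.2 successively gives
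$$\mathbb E\operatorname{tr}\exp\sum_\tau\big(\tfrac12\mathbb EY_\tau-Y_\tau\big)\le d.$$
By Markov's inequality, $\sum_\tau\mathbb EY_\tau\preceq2\sum_\tau Y_\tau+2\log(dH/\delta)I$ with probability at least $1-\delta/H$. A union bound over $h$ proves the claim.

On this event, $U_\Lambda(2\beta)\le U_{\bar\Lambda}(2\beta\sqrt L)$. Since $\sigma\le B-1$, we have $2\beta\sqrt L\ge\kappa_0$. Concavity and $U_{\bar\Lambda}(0)=0$ now give
$$U_{\bar\Lambda}(2\beta\sqrt L)\le\frac{2\beta\sqrt L}{\kappa_0}U_{\bar\Lambda}(\kappa_0).$$
Theorem 5.1 finishes the proof of (a).

**(b)** Fix vectors $v_h$. For small $u$, let $x(u)$ solve the recursion in (5) with equality and with $\xi_h=uv_h$. Let $\zeta_h$ and $q_h$ be as in Appendix A.2, for $\pi=\pi^\star$ and $y=x^\star$.

Because the optimal action is unique, $F_h(s;\cdot)$ is differentiable at $x_h^\star$ with gradient $\zeta_h(s)$. It is also Lipschitz near $x_h^\star$, uniformly in $s$. By dominated convergence, the derivatives at $u=0$ satisfy $\dot x_H=0$ and
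$$\langle q_h,\dot x_h\rangle=\langle q_{h+1},\dot x_{h+1}\rangle+\langle q_h,v_h\rangle.$$
Therefore
$$\lambda\log\frac{F_1(s_1;x_1(u))}{X_1^\star(s_1)}=\lambda u\sum_{h<H}\langle\psi_h^\star,v_h\rangle+o(u).\tag{9}$$

Recall that $\bar\Lambda_h=I+K\Sigma_h$. Suppose $\psi_h^\star\notin\operatorname{range}(\Sigma_h)$ for some $h$. Choose a unit vector $v_h\in\ker\Sigma_h$ with $\langle\psi_h^\star,v_h\rangle>0$, and set the other vectors to zero. For a small fixed $u\in(0,\kappa_0]$, the point $x(u)$ is feasible for every $K$, and the left side of (9) is positive.

Suppose instead that every $\psi^\star_h$ is in the range. Choose any vectors with $\|v_h\|_{\Sigma_h}<1$, and take $u=\kappa_0/\sqrt K$. Then $x(u)$ is feasible for large $K$. Taking the supremum over $v$ in (9) shows that the lower limit is at least the stated value. Inequality (6) gives the matching upper bound. ∎

## C Proof of Theorem 5.7

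### C.1 Construction of Hard Instances

There is one action, and $\theta_1=0$. Every nominal factor equals a distribution $\nu$ whose support is the set of vertices of $\Delta_d$.

Value functions are linear in $s$, so we identify them with their vectors of vertex values. If $D_f$ permits singular mass, moving that mass to a minimizing vertex increases neither the expected value nor the divergence. We may thus restrict the adversary to the vertices.

Below we choose $\nu$, rewards $\theta_2,\theta_3\in[0,1]^d$, and a signed measure $m$ of mass zero with $|m|\le\nu$. Let $w(u)=\mathcal R(\nu+um;\theta_3)$. By joint convexity of $D_f$, the function $w$ is convex, hence continuous, on $(-1,1)$. Replacing the step-2 factors by $\nu+v_im$ gives an instance with value
$$J(v)=\mathcal R\big(\nu;\ \theta_2+(w(v_i))_{i\le d}\big).$$
The map $\mathcal R(\nu;\cdot)$ is 1-Lipschitz in the supremum norm and commutes with adding constants. In particular, $J$ is continuous. We will ensure that
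$$\min_{|u|\le u_0}J(uv)<J(0)\quad\text{for every unit vector }v\text{ and every }u_0\in(0,\tfrac14].\tag{10}$$

Given (10), take $u_0=1/(4\sqrt n)$. By compactness of the sphere, (10) holds with a uniform margin $c_n>0$. If $v$ is a unit eigenvector of $\bar\Lambda_2$ with eigenvalue at most $n$, then $\|uv\|^2_{\bar\Lambda_2}\le1/16$ for $|u|\le u_0$. Lemma B.1 then proves the theorem.

### C.2 Case with a Regularizer

Let $E\subset(0,\infty)$ be the set where $f$ is differentiable, and put $\tilde f(z)=zf'(z)-f(z)$ on $E$. Suppose $\tilde f(z)=cz+b$ on $E$. Then $(f(z)/z)'=c/z+b/z^2$ almost everywhere. Since $f$ is locally Lipschitz, integration gives $f(z)=cz\log z+b(z-1)$, which is excluded.

We can therefore pick $z_1<1<z_2$ and $z_3$ in $E$ such that the three points $(z_j,\tilde f(z_j))$ are not collinear. Set $z_j=z_3$ for $j>3$. The vectors $\mathbf 1$, $z$ and $\tilde f(z)$ are then linearly independent. Choose $\nu$ with full support and $\nu(z)=1$. Choose $m$ with $|m|\le\nu$ and
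$$m(\mathbf 1)=m(z)=0,\qquad m(\tilde f(z))\ne0.$$

Let $\alpha=\lambda\max_jf'(z_j)$ and $\theta_2=\theta_3=\theta:=\alpha\mathbf 1-\lambda f'(z)$. This vector lies in $[0,1]^d$ when $\lambda\le\lambda_0(f)$. For TV, $\lambda_0=1$ works. For $\chi^2$, the $z_j$ can be taken arbitrarily close to 1, so every $\lambda$ works.

For all $t\ge0$, convexity gives
$$\theta_jt+\lambda f(t)\ge\alpha t-\lambda\tilde f(z_j),\tag{11}$$
with equality at $t=z_j$ and slack $o(|t-z_j|)$ nearby. Hence, for every $\mu$ with full support and $\mu(z)=1$, the density $z$ is optimal for the adversary, and
$$\mathcal R(\mu;\theta)=\alpha-\lambda\mu(\tilde f(z)).$$
It follows that $w$ is affine with nonzero slope.

To prove (10), it now suffices to show that $\min_\pm\mathcal R(\nu;\theta\pm v)<\mathcal R(\nu;\theta)$ for every $v\ne0$. Choose the sign of $v$ so that $\nu(zv)\le0$. If $\nu(zv)<0$, the density $z$ already gives a smaller value.

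If $\nu(zv)=0$, then $v$ is not constant. By the slack estimate in (11), the density $z-\epsilon(v-\nu(v)\mathbf 1)$ gives
$$\mathcal R(\nu;\theta+v)\le\mathcal R(\nu;\theta)-\epsilon\operatorname{Var}_\nu(v)+o(\epsilon).$$
The right side is less than $\mathcal R(\nu;\theta)$ for small $\epsilon>0$. ∎

### C.3 Case with an Uncertainty Set

Take $\theta_2=0$ and $\theta_3=e_1$. By data processing, and by rescaling the other coordinates proportionally, $\mathcal R(\mu;e_1)=k(\mu_1)$ for $\mu$ with full support, where
$$k(p)=\min\{q:D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho\}.$$
The function $k$ is convex and satisfies $0\le k(p)\le p$. It is positive somewhere by the assumption on $\rho$. So it is not constant, and it has a nonzero derivative at some $p_0\in(0,1)$.

Choose $\nu$ with $\nu_1=p_0$, and let $m$ be a small multiple of $e_1-e_2$. Then $w'(0)\ne0$. Since $\mathcal R(\nu;\cdot)$ is positively homogeneous,
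$$J(\pm uv)=J(0)+u\,\mathcal R\big(\nu;\pm w'(0)v\big)+o(u)\qquad(u\downarrow0).$$
The divergence ball contains a neighborhood of $\nu$ in the simplex, and a nonzero linear functional cannot vanish on such a neighborhood. Hence $\mathcal R(\nu;\pm w'(0)v)<0$ for at least one sign. This proves (10). ∎

## D Proof of Proposition 6.1

The matrix $\Lambda_h$ is circulant with eigenvalues $1+(K/d)9^{-|k|}$. Thus
$$\|u\|^2_{\Lambda_h^{-1}}=d\sum_k\frac{|\hat u_k|^2}{1+(K/d)9^{-|k|}}.\tag{12}$$

For $u=e_i$, every coefficient has modulus $1/d$. At least $d/4$ frequencies satisfy $|k|\ge d/4$, and their denominators are at most 2 when $K\le3^{d/2}$. So $\|e_i\|^2_{\Lambda_h^{-1}}\ge1/8$.

For the upper bound, (3) gives $x_h^\star=\bar\mu_h(X^\star_{h+1})(\mathbf 1+\bar b)$, where $\bar b$ is a weighted average of the vectors $b_h(s')$. In particular, $\|\bar b\|_*\le3/4$.

Cyclic distance satisfies the triangle inequality, so $\|\cdot\|_*$ is submultiplicative. The Neumann series then gives $\|\mathbf 1/x_h^\star\|_*\le4B$. The same triangle inequality, applied to the convolution of coefficients, bounds the $k$-th coefficient of $\phi(s,a)/x_h^\star$ by $4B\cdot3^{-|k|}/d$ in modulus. This bound passes to the expectation $\psi_h^\star$. Substituting it into (12) gives $\|\psi_h^\star\|^2_{\Lambda_h^{-1}}\le16B^2d/K$. ∎

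## E Auxiliary Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_\tau$ be predictable vectors, and let $\epsilon_\tau$ be adapted, conditionally centered and conditionally $R$-sub-Gaussian. Put $\Lambda=I+\sum_{\tau\le K}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta$,
$$\Big\|\sum_{\tau\le K}\phi_\tau\epsilon_\tau\Big\|^2_{\Lambda^{-1}}\le R^2\big(\log\det\Lambda+2\log(1/\delta)\big).$$

**Lemma E.2** (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}\exp(M+Y)\le\operatorname{tr}\exp\big(M+\log\mathbb Ee^Y\big).$$
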